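\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H^{n-1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\title{Sobolev trace inequalities on arbitrary bounded open sets and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a bounded open set $\Omega\subset\R^n$ supports the $L^1$ trace inequality if and only if it supports the relative isoperimetric inequality and $\partial\Omega$ obeys an upper density bound. In that case all traces are single-valued exactly when $\partial\Omega\setminus\partial_*\Omega$ is purely unrectifiable. With a Faber--Krahn inequality in place of the isoperimetric one, the characterization extends to the scale-invariant trace inequalities for $W^{1,p}$, for every $1\le p<\infty$. No John, separation or extension property is assumed.

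The main step shows that the Faber--Krahn inequality holds if and only if every Sobolev function on $\Omega$ has a controlled Sobolev majorant on $\R^n$. As a consequence, on such sets the measures admitting a trace inequality are the same as in $\R^n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a nonempty bounded open set. We write $\Omega^{(\lambda)}$ for the set of points at which $\Omega$ has Lebesgue density $\lambda$, and $\partial_*\Omega:=\R^n\setminus(\Omega^{(0)}\cup\Omega^{(1)})$ for the measure-theoretic boundary. A function $u\in L^1(\Omega)$ has the \emph{trace} $Tu(x)\in\R$ at $x\in\partial\Omega$ if
\begin{equation}\label{trace def}
\lim_{r\to0^+}\frac1{|\Omega\cap B_r(x)|}\int_{\Omega\cap B_r(x)}|u-Tu(x)|\,dy=0.
\end{equation}
The trace inequality
\begin{equation}\label{L1 trace}
\inf_{c\in\R}\int_{\partial\Omega}|Tu-c|\,d\Hn\le A\int_\Omega|Du|\,dx\quad\text{for all }u\in W^{1,1}(\Omega)
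\end{equation}
is the tool by which Figalli, Maggi and Pratelli \cite{FMP2010} reach the optimal exponent in the quantitative Wulff inequality. This motivates the question of which sets support it, and with what constant.

Recall that $\Omega$ is a \emph{$J$-John domain} if every $x\in\Omega$ can be joined to a fixed point $x_0$ by a curve $\gamma\subset\Omega$ such that, for each $z\in\gamma$, the subcurve $\gamma[x,z]$ has length at most $J\dist(z,\partial\Omega)$. Su and Zhang \cite[Theorem 1.3]{SZ2024} considered $J$-John domains of finite perimeter with
\begin{equation}\label{no crack}
\Hn(\partial\Omega\setminus\partial_*\Omega)=0
\end{equation}
and
\begin{equation}\label{UD}
\Hn(\partial\Omega\cap B_r(x))\le a_0r^{n-1}\quad\text{for all }x\in\R^n,\ r>0.
\end{equation}
They proved that traces then exist $\Hn$-almost everywhere and that \eqref{L1 trace} holds with $A=A(n,a_0,J)$. (They impose \eqref{UD} only for $x\in\partial\Omega$ and $r<c(n)\diam\Omega$, which changes $a_0$ by a dimensional factor.) In this paper we replace these hypotheses by necessary and sufficient ones, and we characterize the corresponding inequalities for $W^{1,p}(\Omega)$ for all $1\le p<\infty$.

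\subsection{Literature: traces beyond John domains}

The classical criteria for \eqref{L1 trace} compare, for every $E\subset\Omega$, the area that $E$ occupies on $\partial\Omega$ with its relative perimeter $P(E;\Omega)$; see \cite{AG1978}, \cite[Theorem 9.6.4]{M2011}, and \cite{BuK2009} for rectifiable boundaries with cracks. In effect they test the trace inequality itself on characteristic functions. On Sobolev extension domains, \eqref{UD} suffices by the theorem of Meyers and Ziemer \cite{MZ1977}. Sufficient conditions in metric spaces are given in \cite{LS2015,Ma2017}.

Two recent papers are closest to this one. Su, Wang and Zhang \cite[Corollary 1.8]{SWZ2026} showed that the $L^1$ trace inequality is equivalent to the John property together with \eqref{UD}, provided that $\Omega$ has finite perimeter, satisfies \eqref{no crack}, and has the ball separation property. They also gave a domain that supports the inequality and is not John. Huang, Lahti, Li and Wang \cite{HLLW2026} proved boxing inequalities and $L^1$ trace inequalities for measures on John and $s$-John domains, with a converse for the boxing inequality that again assumes separation.

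The John property cannot, therefore, be part of a general answer. We show that it should be replaced by one of its consequences, in which $\partial\Omega$ does not appear.

\begin{defn}
Let $1\le p<\infty$. We say that $\Omega$ supports the $p$-Faber--Krahn inequality with constant $S\ge1$ if
\begin{equation}\label{FK}
\|w\|_{L^p(\Omega)}\le S\,|\{w\ne0\}|^{\frac1n}\|Dw\|_{L^p(\Omega)}
\end{equation}
for every $w\in W^{1,p}(\Omega)$ with $|\{w\neq0\}|\le|\Omega|/2$.
\end{defn}

\begin{rem}\label{rem FK}
For $p<n$ it is well known (cf.\ \cite{BCLS1995}) that \eqref{FK} is equivalent to the Sobolev--Poincar\'e inequality
\begin{equation}\label{SP}
\inf_{c\in\R}\|u-c\|_{L^{p^*}(\Omega)}\le C\|Du\|_{L^p(\Omega)},\qquad p^*=\frac{np}{n-p}.
\end{equation}
One direction follows from H\"older's inequality, and the other also follows from Theorem~\ref{majorant} below. For $p=1$, \eqref{SP} is in turn equivalent \cite{M2011} to the relative isoperimetric inequality
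\begin{equation}\label{isop}
\min\{|E|,|\Omega\setminus E|\}^{\frac{n-1}n}\le C\,P(E;\Omega)\quad\text{for all measurable }E\subset\Omega.
\end{equation}
Applying \eqref{FK} to $|w|^{\tilde p/p}$ gives \eqref{FK} for each $\tilde p>p$, with constant $\tilde pS/p$. Since $J$-John domains support \eqref{SP} \cite{B1988}, they support \eqref{FK} for every $p$, with $S=S(n,p,J)$.
\end{rem}

\subsection{Trace inequality}

On a general open set traces need not exist. For $u\in L^1(\Omega)$ we therefore use the Borel function
$$[u](x):=\limsup_{r\to0^+}\frac1{|\Omega\cap B_r(x)|}\int_{\Omega\cap B_r(x)}|u|\,dy,\qquad x\in\overline\Omega.$$
Note that $[u-c](x)=|Tu(x)-c|$ wherever the trace exists. We consider exponents with
\begin{equation}\label{exponents}
1\le p\le q<\infty,\qquad\theta:=\frac np-\frac{n-1}q\le1.
\end{equation}
Then $\theta\ge1/p$. Our main result is the following.

\begin{thm}\label{main}
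Let $\Omega\subset\R^n$ be a bounded open set and let $p,q,\theta$ satisfy \eqref{exponents}. The following are equivalent.
\begin{enumerate}[(i)]
\item There is $A<\infty$ such that, for all $u\in W^{1,p}(\Omega)$,
\begin{equation}\label{T}
\inf_{c\in\R}\Big(\int_{\partial\Omega}[u-c]^q\,d\Hn\Big)^{\frac1q}\le A\,\|Du\|_{L^p(\Omega)}^\theta\|u\|_{L^p(\Omega)}^{1-\theta}.
\end{equation}
\item $\Omega$ supports the $p$-Faber--Krahn inequality \eqref{FK} and satisfies \eqref{UD}.
\end{enumerate}
Moreover, with $C=C(n,p,q)$, (ii) implies (i) with $A=Ca_0^{1/q}S^{n/p}$, and (i) implies (ii) with $a_0=CA^q$ and $S=C(1+A)^{1/\theta}$.
\end{thm}

The case $p=q=1$ corresponds to \eqref{L1 trace}. The case $p<n$, $\theta=1$ is the critical trace inequality, with $q=\frac{p(n-1)}{n-p}$, and the case $q=p$ is the multiplicative trace inequality. In particular, the validity of \eqref{T} does not depend on $q$. It does depend on $p$: Example~\ref{sieve} gives a domain on which \eqref{T} holds for every $p>1$ and fails for $p=1$. Thus the theorem cannot be reduced to $p=1$ by taking powers of $u$. The exponent $n/p$ of $S$ is optimal by Example~\ref{slab}.

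Next we determine when traces exist. A set is \emph{purely unrectifiable} if it meets every $(n-1)$-dimensional Lipschitz graph in an $\Hn$-null set.

\begin{thm}\label{existence}
Suppose that $\Omega$ supports the $p$-Faber--Krahn inequality and $\Hn(\partial\Omega)<\infty$. For every $u\in W^{1,p}(\Omega)$ there is a countably $\Hn$-rectifiable set $\Gamma_u\subset\partial\Omega\setminus\partial_*\Omega$ such that $Tu$ exists $\Hn$-almost everywhere on $\partial\Omega\setminus\Gamma_u$.

In particular, if $\partial\Omega\setminus\partial_*\Omega$ is purely unrectifiable, then every $u\in W^{1,p}(\Omega)$ has a trace $\Hn$-almost everywhere on $\partial\Omega$. For $p=1$ this condition is also necessary.
\end{thm}

For $p=q=1$, the two theorems and Remark~\ref{rem FK} identify all sets for which the conclusion of \cite[Theorem 1.3]{SZ2024} holds.

\begin{cor}\label{cor L1}
For a bounded open set $\Omega\subset\R^n$ the following are equivalent.
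\begin{enumerate}[(i)]
\item Every $u\in W^{1,1}(\Omega)$ has a trace $\Hn$-almost everywhere on $\partial\Omega$, and \eqref{L1 trace} holds for some $A$.
\item $\Omega$ satisfies \eqref{isop} and \eqref{UD}, and $\partial\Omega\setminus\partial_*\Omega$ is purely unrectifiable.
\end{enumerate}
\end{cor}

The difficulty in Theorem~\ref{main} is that \eqref{FK} provides neither John chains of Whitney cubes nor an extension operator. However, a trace inequality only needs an upper bound for $|u-c|$, and \eqref{FK} turns out to be equivalent to a one-sided extension property. Recall that $c$ is a \emph{median} of $u$ if $\{u>c\}$ and $\{u<c\}$ both have measure at most $|\Omega|/2$.

\begin{thm}\label{majorant}
Let $1\le p<\infty$ and suppose that $\Omega$ supports \eqref{FK}. For every $u\in W^{1,p}(\Omega)$ and every median $c$ of $u$ there is a compactly supported function $0\le v\in W^{1,p}(\R^n)$ with $v\ge|u-c|$ a.e.\ in $\Omega$ and
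\begin{equation}\label{maj est}
\int_{\R^n}|Dv|^p\,dx\le L\int_\Omega|Du|^p\,dx,\qquad|\{v>t\}|\le L\,|\{|u-c|>t\}|\quad\text{for all }t\ge0,
\end{equation}
where $L=C(n)S^n$. Conversely, if such majorants always exist with some fixed $L$, then $\Omega$ supports \eqref{FK}.
\end{thm}

On $W^{1,p}$-extension domains with $1<p<\infty$, extension operators that are also bounded on Lebesgue spaces were constructed in \cite{FKM2026}. Theorem~\ref{majorant} applies as well to sets, such as the slit disc, that have no extension operator.

\subsection{Application: general measures and John domains}

The majorant does not depend on the measure placed on $\partial\Omega$, so it is also useful when \eqref{UD} fails.

\begin{prop}\label{transfer}
Suppose that $\Omega$ supports the $p$-Faber--Krahn inequality. Let $1\le q<\infty$ and let $\mu$ be a finite Borel measure on $\overline\Omega$. Then
\begin{equation}\label{mu Omega}
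\|[u]\|_{L^q(\mu)}\le C\|u\|_{W^{1,p}(\Omega)}\quad\text{for all }u\in W^{1,p}(\Omega)
\end{equation}
holds for some $C$ if and only if, for some $C'$,
\begin{equation}\label{mu Rn}
\|\varphi\|_{L^q(\mu)}\le C'\|\varphi\|_{W^{1,p}(\R^n)}\quad\text{for all }\varphi\in C_c^\infty(\R^n).
\end{equation}
\end{prop}

Hence the known descriptions of the measures satisfying \eqref{mu Rn}, for which see \cite{AH1996,M2011}, apply unchanged to $\Omega$. A related known phenomenon for $p=2$ is that the Sobolev inequality alone gives Gaussian upper bounds for the Neumann heat kernel \cite{D1989}.

Following Buckley and Koskela \cite{BK1995}, a domain $\Omega$ has the \emph{ball separation property} if there are $x_0\in\Omega$ and $C_0\ge1$ such that each $x\in\Omega$ is joined to $x_0$ by a curve $\gamma\subset\Omega$ of the following kind: for all $z\in\gamma$, with $B=B_{C_0\dist(z,\partial\Omega)}(z)$, no point of $\gamma[x,z]\setminus B$ lies in the same component of $\Omega\setminus\partial B$ as $x_0$. Simply connected planar domains have this property. The next result extends the equivalence in \cite[Corollary 1.8]{SWZ2026} from $p=1$ to $1\le p\le n$, without assuming \eqref{no crack} or finite perimeter.

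\begin{prop}\label{John}
Let $\Omega$ be a bounded domain with the ball separation property, and let $p,q$ satisfy \eqref{exponents} with $p\le n$. Then \eqref{T} holds for some $A$ if and only if $\Omega$ is a John domain satisfying \eqref{UD}.
\end{prop}

The paper is organized as follows. Section~\ref{sec:maj} contains the proof of Theorem~\ref{majorant}. Theorems~\ref{main} and~\ref{existence} are proved in Section~\ref{sec:trace}, and the two propositions in Section~\ref{sec:appl}. The examples are in the Appendix.

\section{Sobolev majorants}\label{sec:maj}

\subsection{Preliminary}

Let $\sigma$ be the restriction of $\Hn$ to $\partial\Omega$. Level sets and norms of a function are taken over its domain of definition, and $\bar u$ is the extension by zero of a function $u$ on $\Omega$. We denote by $\mathscr D$ the family of closed dyadic cubes. For $Q\in\mathscr D$, $\ell(Q)$ is its edge length, $\lambda Q$ its concentric dilate, and $\hat Q$ its dyadic parent. Note that
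\begin{equation}\label{parent}
5Q\subset3\hat Q\quad\text{and}\quad9Q\subset7\hat Q.
\end{equation}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] If $v\in W^{1,p}(\R^n)$, then outside a Borel set of zero $\Hn$-measure and zero $W^{1,p}$-capacity, every $x$ is a Lebesgue point of $v$; that is, $r^{-n}\int_{B_r(x)}|v-v^*(x)|\,dy\to0$ for some $v^*(x)\in\R$ \cite{FZ1972,AH1996}. The standard mollifications $v_\epsilon$ converge to $v^*$ at these points.
\item[(F2)] If \eqref{UD} holds, then $\int|\varphi|\,d\sigma\le C(n)a_0\int_{\R^n}|D\varphi|\,dx$ for all $\varphi\in C^1_c(\R^n)$ \cite{MZ1977}.
\item[(F3)] If $f\in BV(\R^n)$, then $\|f\|_{n/(n-1)}\le C(n)|Df|(\R^n)$. For $\Hn$-a.e.\ $x$, the functions $f(x+r\,\cdot)$ converge in $L^1(B_1)$, as $r\to0$, to a function taking constant values $f^\pm(x)$ on two complementary half-balls. The jump set $J_f$, where $f^+\ne f^-$, is countably $\Hn$-rectifiable. For every Borel set $N$ with $\Hn(N)<\infty$,
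$$|Df|(N)=\int_{N\cap J_f}|f^+-f^-|\,d\Hn.$$
See \cite[Theorems 3.47, 3.78 and Proposition 3.92]{AFP2000}.
\end{enumerate}

We first record a measure density estimate. The argument is that of Haj\l asz, Koskela and Tuominen \cite{HKT2008}.

\begin{lem}\label{density}
Suppose that $\Omega$ supports \eqref{FK}. Let $U\subset\Omega$ be open, $x\in\overline U$, and $\partial U\cap\Omega\cap B_r(x)=\emptyset$. Then
$$|U\cap B_r(x)|\ge\min\{c(n)S^{-n}r^n,\ |\Omega|/2\}.$$
In particular this holds for $U=\Omega$, all $x\in\overline\Omega$ and all $r>0$.
\end{lem}

\begin{proof}
The function $V(\rho):=|U\cap B_\rho(x)|$ is continuous and positive for $\rho>0$. Assume $V(r)\le|\Omega|/2$, and choose $r=r_0>r_1>\cdots$ with $V(r_k)=2^{-k}V(r)$. Then $r_k\to0$. The function $(r_k-|\cdot-x|)_+\chi_U$ is locally $1$-Lipschitz in $\Omega$, so \eqref{FK} gives
$$(r_k-r_{k+1})V(r_{k+1})^{\frac1p}\le S\,V(r_k)^{\frac1n+\frac1p}.$$
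Thus $r_k-r_{k+1}\le2S\,2^{-k/n}V(r)^{1/n}$. Summing over $k$ yields $r\le C(n)S\,V(r)^{1/n}$.
\end{proof}

\subsection{Construction of the majorant}

We attach to each dyadic cube a local quantile of the function, as in Str\"omberg's maximal function \cite{St1979}. Estimating the increment of a level between consecutive scales by a Sobolev inequality goes back to De Giorgi; compare also Kilpel\"ainen and Mal\'y \cite{KM1994}. Here the levels are arranged so that these estimates use the gradient on sets of bounded overlap.

\begin{proof}[Proof of Theorem~\ref{majorant}]
We begin with the converse. If $|\{w\ne0\}|\le|\Omega|/2$, then $0$ is a median of $w$. Let $v$ be a majorant of $|w|$ as in \eqref{maj est}. The Faber--Krahn inequality in $\R^n$, namely $\|v\|_p\le C(n,p)|\{v>0\}|^{1/n}\|Dv\|_p$, then gives \eqref{FK}.

For the direct statement, it suffices to majorize $(u-c)_+$ and $(u-c)_-$ separately and take the maximum of the two majorants. So let $0\le w\in W^{1,p}(\Omega)$ with $|\{w>0\}|\le|\Omega|/2$. Set $\kappa:=(2^{n+2}S)^{-n}<1$ and, for $Q\in\mathscr D$,
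$$m_Q:=\inf\{t\ge0:\ |\{w>t\}\cap3Q|\le\kappa|Q|\}.$$
The infimum is attained. Hence, for $t\ge0$,
\begin{equation}\label{quantile}
t<m_Q\quad\Longleftrightarrow\quad|\{w>t\}\cap3Q|>\kappa|Q|.
\end{equation}
We have $m_Q=0$ if $\kappa|Q|\ge|\Omega|$ or $3Q\cap\Omega=\emptyset$. Therefore the cubes with $m_Q>0$ lie in a bounded set, and only finitely many of them exceed any given size. Define
$$s_Q:=\max\{m_R:\ R\in\mathscr D,\ 9Q\subset7R\}.$$
Every $R$ in this maximum has $\ell(R)\ge2\ell(Q)$, and $s_Q\ge m_{\hat Q}$ by \eqref{parent}. Let $\mathscr A:=\{Q\in\mathscr D:m_Q>s_Q\}$, and for $Q\in\mathscr A$ put
$$d_Q:=m_Q-s_Q,\qquad E_Q:=5Q\cap\{s_Q<w<m_Q\}.$$

\medskip
\noindent{\bf Step 1: Estimate $d_Q$.} We claim that
\begin{equation}\label{one cube}
\Big(\frac{d_Q}{\ell(Q)}\Big)^p|Q|\le\frac1\kappa\int_{E_Q}|Dw|^p\,dx\quad\text{for all }Q\in\mathscr A.
\end{equation}
Write $\ell=\ell(Q)$ and consider on $\Omega$ the function
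$$h:=\big(1-\ell^{-1}\dist(\cdot,3Q)\big)_+\min\{(w-s_Q)_+,d_Q\}.$$
It vanishes outside $F:=5Q\cap\{w>s_Q\}$, and $|F|\le|\Omega|/2$. Since $F\subset3\hat Q\cap\{w>m_{\hat Q}\}$, we also have
$$|F|\le2^n\kappa|Q|,\qquad\text{and so}\qquad S|F|^{\frac1n}\le2^{-n-1}\ell.$$
On the other hand, $h=d_Q$ on $3Q\cap\{w\ge m_Q\}$. This set has measure at least $\kappa|Q|$, as one sees by letting $t\uparrow m_Q$ in \eqref{quantile}. Finally, $|Dh|\le|Dw|\chi_{E_Q}+\ell^{-1}d_Q\chi_F$ almost everywhere. Thus \eqref{FK} gives
$$d_Q(\kappa|Q|)^{\frac1p}\le2^{-n-1}\ell\,\|Dw\|_{L^p(E_Q)}+2^{-n-1}d_Q(2^n\kappa|Q|)^{\frac1p}.$$
The last term is at most half of the left-hand side, and \eqref{one cube} follows.

\medskip
\noindent{\bf Step 2: The sets $E_Q$ have bounded overlap.} Suppose that $y\in E_Q\cap E_R$ with $\ell(Q)\le\ell(R)/8$. Each point of $9Q$ differs from $y$ by at most $7\ell(Q)\le\ell(R)$ in every coordinate. As $y\in5R$, this gives $9Q\subset7R$. Then
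$$w(y)>s_Q\ge m_R>w(y),$$
which is impossible. So the cubes $Q$ with $y\in E_Q$ belong to at most three generations, and $\sum_{Q\in\mathscr A}\chi_{E_Q}\le3\cdot6^n$. By \eqref{one cube}, the function
$$G:=\Big(\sum_{Q\in\mathscr A}\Big(\frac{d_Q}{\ell(Q)}\Big)^p\chi_{9Q}\Big)^{\frac1p}$$
therefore satisfies
\begin{equation}\label{G}
\int_{\R^n}G^p\,dx\le\frac{C(n)}\kappa\int_\Omega|Dw|^p\,dx.
\end{equation}

\medskip
\noindent{\bf Step 3: Lipschitz approximations.} For $Q\in\mathscr A$ let
$$\phi_Q:=\big(1-\ell(Q)^{-1}\dist(\cdot,7Q)\big)_+,\qquad\tau_Q:=(s_Q+d_Q\phi_Q)\chi_{9Q}.$$
Then $\tau_Q\le m_Q$ everywhere, $\tau_Q=m_Q$ on $7Q$, and $\tau_Q=s_Q$ on $\partial(9Q)$. For $j\in\mathbb Z$, let $v_j$ be the maximum of $0$ and the finitely many $\tau_Q$ with $Q\in\mathscr A$ and $\ell(Q)\ge2^{-j}$. We prove by induction that
\begin{enumerate}[(a)]
\item $v_j\ge m_R$ on $7R$ for every $R\in\mathscr D$ with $\ell(R)\ge2^{-j}$;
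\item $v_j$ is Lipschitz on $\R^n$, and $|Dv_j|\le G$ almost everywhere.
\end{enumerate}
For $j$ sufficiently negative, all these $m_R$ vanish and $v_j=0$.

Assume (a) and (b) for $j-1$, and let $Q\in\mathscr D$ have edge length $2^{-j}$. Applying (a) to a cube that realizes $s_Q$, we get $v_{j-1}\ge s_Q$ on $9Q$. If $Q\notin\mathscr A$, then $v_j\ge s_Q\ge m_Q$ on $7Q$. If $Q\in\mathscr A$, then $v_j\ge\tau_Q=m_Q$ on $7Q$. This proves (a).

For $Q\in\mathscr A$ of edge length $2^{-j}$ we also have $\tau_Q\le v_{j-1}$ on $\partial(9Q)$ and outside $9Q$. Hence $\max\{v_{j-1},\tau_Q\}$ is Lipschitz, and at almost every point its gradient equals $Dv_{j-1}$ or $d_QD\phi_Q$. Both are bounded by $G$. Since $v_j$ is the maximum of $v_{j-1}$ and finitely many such functions, (b) follows.

\medskip
\noindent{\bf Step 4: Passage to the limit.} Let $v:=\sup_jv_j$, which has compact support. If $v(x)>t\ge0$, then $x\in9Q$ for some $Q$ with $m_Q>t$. By \eqref{quantile}, the uncentered maximal function (over cubes) of $\chi_{\{w>t\}}$ exceeds $9^{-n}\kappa$ at $x$. The weak type $(1,1)$ inequality gives
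$$|\{v>t\}|\le C(n)\kappa^{-1}|\{w>t\}|.$$
In particular $v\in L^p(\R^n)$, and $v_j\uparrow v$ in $L^p(\R^n)$. As $|Dv_j|\le G\in L^p(\R^n)$, a subsequence of $Dv_j$ converges weakly in $L^p$; for $p=1$ this is the Dunford--Pettis theorem. So $v\in W^{1,p}(\R^n)$ and $\|Dv\|_p\le\|G\|_p$. Together with \eqref{G}, this proves \eqref{maj est}.

Finally, let $t\ge0$ and let $x$ be a density point of $\{w>t\}$. Since $\kappa<1$, \eqref{quantile} shows that $m_Q>t$ for all small dyadic cubes $Q\ni x$. Hence $v(x)>t$ by (a). Letting $t$ range over the nonnegative rationals, we obtain $v\ge w$ a.e.\ in $\Omega$.
\end{proof}

\section{Trace inequality in arbitrary open sets}\label{sec:trace}

\subsection{Sufficiency}

Let $u,c,v$ be as in Theorem~\ref{majorant}, and let $x\in\overline\Omega$ be a Lebesgue point of $v$. By Lemma~\ref{density}, the averages of $|v-v^*(x)|$ over $\Omega\cap B_r(x)$ tend to zero. Therefore
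\begin{equation}\label{dominated}
[u-c](x)\le v^*(x).
\end{equation}
Moreover $|u|\ge|c|$ on at least half of $\Omega$, so that
\begin{equation}\label{median}
|c|\,|\Omega|^{\frac1p}\le2\|u\|_p\quad\text{and}\quad\|v\|_p\le L^{\frac1p}\|u-c\|_p\le3L^{\frac1p}\|u\|_p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}, (ii)$\Rightarrow$(i)]
We first check that, for $0\le\varphi\in C_c^\infty(\R^n)$,
\begin{equation}\label{whole space}
\int\varphi^q\,d\sigma\le Ca_0\|D\varphi\|_p^{\theta q}\|\varphi\|_p^{(1-\theta)q}.
\end{equation}
If $p=1$, then \eqref{exponents} forces $q=\theta=1$, and this is (F2). If $p>1$, then (F2) for $\varphi^q$ and H\"older's inequality give
$$\int\varphi^q\,d\sigma\le Ca_0\|D\varphi\|_p\|\varphi\|_s^{q-1},\qquad s:=\frac{p(q-1)}{p-1}.$$
The number $\alpha:=\frac np-\frac ns$ satisfies $\alpha(q-1)=\theta q-1$, so $0\le\alpha\le1$. The Gagliardo--Nirenberg inequality $\|\varphi\|_s\le C\|D\varphi\|_p^\alpha\|\varphi\|_p^{1-\alpha}$ now yields \eqref{whole space}.

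Apply \eqref{whole space} to $v_\epsilon$. By (F1), Fatou's lemma, \eqref{dominated}, \eqref{maj est} and \eqref{median},
$$\|[u-c]\|_{L^q(\sigma)}\le\|v^*\|_{L^q(\sigma)}\le Ca_0^{\frac1q}\|Dv\|_p^\theta\|v\|_p^{1-\theta}\le Ca_0^{\frac1q}S^{\frac np}\|Du\|_p^\theta\|u\|_p^{1-\theta}.$$
This is \eqref{T}.
\end{proof}

\subsection{Necessity}

We need a variant of Maz'ya's Sobolev inequality with a boundary term \cite{M2011}. The first assertion below is known; see also \cite{CLT2018}.

\begin{lem}\label{zero ext}
Suppose that $\Hn(\partial\Omega)<\infty$, and let $g\in W^{1,1}(\Omega)\cap L^\infty(\Omega)$. Then $\bar g\in BV(\R^n)$, and for $1\le q<\infty$,
\begin{equation}\label{Mazya}
\big\||g|^q\big\|_{\frac n{n-1}}\le C(n,q)\Big(\int_\Omega|g|^{q-1}|Dg|\,dx+\int[g]^q\,d\sigma\Big).
\end{equation}
\end{lem}

\begin{proof}
Given $\delta>0$, cover $\partial\Omega$ by finitely many open balls $B_i$ centered on $\partial\Omega$, with radii $r_i<\delta$ and $\sum_ir_i^{n-1}\le C(n)(\Hn(\partial\Omega)+1)$. Put
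$$\psi_\delta:=\min_i\min\{1,\ r_i^{-1}\dist(\cdot,B_i)\}.$$
This function vanishes near $\partial\Omega$, and $\|D\psi_\delta\|_1\le C(n)\sum_ir_i^{n-1}$. So the functions $\psi_\delta\bar g$ are bounded in $W^{1,1}(\R^n)$. They converge to $\bar g$ in $L^1$ as $\delta\to0$, whence $\bar g\in BV(\R^n)$.

For the same reason $f:=|\bar g|^q\in BV(\R^n)$. At a point $x\in J_f\cap\partial\Omega$, the function $|\bar g|=f^{1/q}$ has the one-sided values $f^\pm(x)^{1/q}$. Hence
$$\frac{f^+(x)^{1/q}+f^-(x)^{1/q}}2=\lim_{r\to0^+}\frac1{|B_r(x)|}\int_{B_r(x)}|\bar g|\,dy\le[g](x),$$
and so $|f^+(x)-f^-(x)|\le2^q[g](x)^q$. By (F3), $|Df|(\partial\Omega)\le2^q\int[g]^q\,d\sigma$, and the Sobolev inequality for $f$ gives \eqref{Mazya}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, (i)$\Rightarrow$(ii)]
Note that $\sigma$ is not assumed to be finite.

\medskip
\noindent{\bf Step 1: The upper density bound.} For $Q\in\mathscr D$, test \eqref{T} with $\eta:=(1-\ell(Q)^{-1}\dist(\cdot,Q))_+$. By continuity $[\eta-c]=|\eta-c|$ on $\partial\Omega$. For each $c$, we have $|\eta-c|\ge1/2$ on $Q$ or on $\R^n\setminus3Q$. Since $q(\frac np-\theta)=n-1$, we obtain
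\begin{equation}\label{min}
\min\{\sigma(Q),\sigma(\R^n\setminus3Q)\}\le K\ell(Q)^{n-1},\qquad K:=2^q3^{nq/p}A^q.
\end{equation}
Call $Q$ \emph{heavy} if $\sigma(Q)>K\ell(Q)^{n-1}$. If $Q$ and $R$ are heavy and of the same size, then $R$ meets $3Q$ by \eqref{min}. So each generation contains at most $5^n$ heavy cubes.

Let $Q_0$ be heavy. For each $x\in Q_0$ choose dyadic cubes $Q_0\supset Q_1\supset\cdots$ of consecutive generations containing $x$. At most $5^n$ points $x$ can have all their $Q_k$ heavy, and these points form a $\sigma$-null set. Every other point of $Q_0$ lies in a non-heavy child of a heavy subcube of $Q_0$. Each generation contains at most $10^n$ such children. Consequently
$$\sigma(Q_0)\le10^nK\sum_{k\ge1}\big(2^{-k}\ell(Q_0)\big)^{n-1}\le10^nK\ell(Q_0)^{n-1}.$$
This bound therefore holds for all dyadic cubes, and \eqref{UD} follows with $a_0=CA^q$. In particular $\Hn(\partial\Omega)<\infty$.

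\medskip
\noindent{\bf Step 2: A lower bound for the energy.} Let $h\in W^{1,p}(\Omega)$ satisfy
$$0\le h\le1,\qquad0<V:=|\{h>0\}|\le|\Omega|/2,\qquad|\{h=1\}|\ge2^{-p-1}V.$$
We claim that
\begin{equation}\label{energy}
V^{\frac1p-\frac1n}\le\Lambda\|Dh\|_p,\qquad\Lambda:=C(1+A)^{\frac1\theta}.
\end{equation}
For $u=h$, the infimum in \eqref{T} may be restricted to $c\in[0,1]$. For such $c$ we have $|h-c|\le1$, and $|h-c|\ge1/2$ on $\{h=0\}$ or on $\{h=1\}$. Both sets have measure at least $2^{-p-1}V$. Apply \eqref{Mazya} to $h-c$, take the infimum over $c$, and use \eqref{T}. With $X:=V^{\frac1n-\frac1p}\|Dh\|_p$, this gives
$$V^{1-\frac1n}\le C\Big(V^{1-\frac1p}\|Dh\|_p+A^q\|Dh\|_p^{\theta q}V^{\frac{(1-\theta)q}p}\Big)=CV^{1-\frac1n}\big(X+A^qX^{\theta q}\big).$$
Hence $X$ or $AX^\theta$ is bounded below by a positive constant depending only on $n,p,q$. This proves \eqref{energy}.

\medskip
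\noindent{\bf Step 3: Truncation.} We conclude by Maz'ya's truncation method, as in \cite{BCLS1995}. Let $w\in W^{1,p}(\Omega)$ with $|\{w\ne0\}|\le|\Omega|/2$; we may assume $w\ge0$. For $k\in\mathbb Z$ put $V_k:=|\{w>2^k\}|$. If $V_{k+1}>2^{-p-1}V_k$, then \eqref{energy} applies to $h=\min\{(2^{-k}w-1)_+,1\}$ with $V=V_k$. Whether or not this is the case, it follows that
$$2^{(k+1)p}V_{k+1}\le\frac12\,2^{kp}V_k+(2\Lambda)^p|\{w>0\}|^{\frac pn}\int_{\{2^k<w<2^{k+1}\}}|Dw|^p\,dx.$$
The sum $\Sigma:=\sum_k2^{kp}V_k$ is finite because $w\in L^p(\Omega)$. Summing over $k$, we get
$$\|w\|_p^p\le2^p\Sigma\le2(4\Lambda)^p|\{w>0\}|^{\frac pn}\|Dw\|_p^p.$$
This is \eqref{FK} with $S=C(1+A)^{1/\theta}$.
\end{proof}

\subsection{Existence of traces}

\begin{proof}[Proof of Theorem~\ref{existence}]
By Lemma~\ref{density}, no point of $\partial\Omega$ lies in $\Omega^{(0)}$. Thus $\partial\Omega\setminus\partial_*\Omega=\partial\Omega\cap\Omega^{(1)}$.

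\medskip
\noindent{\bf Step 1: Blow-up.} We may assume that $0$ is a median of $u$. Let $v$ be the majorant from Theorem~\ref{majorant}, and let $u_k:=\max\{-k,\min\{u,k\}\}$ for $k\in\mathbb N$. By Lemma~\ref{zero ext}, $\chi_\Omega$ and all $\bar u_k$ belong to $BV(\R^n)$. So $\Hn$-almost every $x\in\partial\Omega$ is a Lebesgue point of $v$ at which all these functions have blow-ups as in (F3).

Fix such an $x$ and an integer $k>v^*(x)$. Almost everywhere,
$$|\bar u-\bar u_k|\le(v-k)_+\le|v-v^*(x)|.$$
Hence $\bar u(x+r\,\cdot)$ converges in $L^1(B_1)$ to the same limit $U$ as $\bar u_k(x+r\,\cdot)$, and $U$ is constant on each of two complementary half-balls.

Suppose that $x\in\partial_*\Omega$. Then the blow-up of $\chi_\Omega$ is $\chi_H$ for a half-ball $H$, and $U=0$ a.e.\ outside $H$. This forces $U=a\chi_H$ for some $a\in\R$. The blow-up of $\bar u-a\chi_\Omega$ is then zero, which is \eqref{trace def} with $Tu(x)=a$.

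Suppose that $x\in\Omega^{(1)}$ and $x\notin J_{\bar u_k}$. Then $U$ is constant, and \eqref{trace def} holds again. We may therefore take
$$\Gamma_u:=\partial\Omega\cap\Omega^{(1)}\cap\bigcup_kJ_{\bar u_k}.$$
Up to a null set, $\Gamma_u$ is covered by countably many Lipschitz graphs. So it is $\Hn$-null if $\partial\Omega\setminus\partial_*\Omega$ is purely unrectifiable.

\medskip
\noindent{\bf Step 2: Necessity for $p=1$.} Suppose that some Lipschitz graph contains a compact set $K\subset\partial\Omega\cap\Omega^{(1)}$ with $\Hn(K)>0$. By Gagliardo's theorem \cite{G1957}, every integrable function on the graph is the trace of a $W^{1,1}$ function on the region above it. Choose such a function $h$ with trace $\chi_K$, and extend it by zero below the graph.

Then $h\in BV(\R^n)$, and the singular part of $Dh$ is concentrated on $K$. Since $K\cap\Omega=\emptyset$, we have $h|_\Omega\in W^{1,1}(\Omega)$. At $\Hn$-almost every $x\in K$, the function $h$ jumps between $0$ and $1$, while $\Omega$ has density one. So $h|_\Omega$ has no trace at these points.
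\end{proof}

\section{Proofs of the applications}\label{sec:appl}

\begin{proof}[Proof of Proposition~\ref{transfer}]
Since $[\varphi]=|\varphi|$ on $\overline\Omega$ for continuous $\varphi$, \eqref{mu Omega} implies \eqref{mu Rn}.

Assume \eqref{mu Rn}. If $K$ is a compact set of zero $W^{1,p}$-capacity, there are $\varphi\in C_c^\infty(\R^n)$ of arbitrarily small norm with $\varphi\ge1$ on $K$. Hence $\mu(K)=0$. By inner regularity, $\mu$ vanishes on all Borel sets of zero capacity.

Let $u,c,v$ be as in Theorem~\ref{majorant}. By (F1), $\mu$-almost every point is a Lebesgue point of $v$. Applying \eqref{mu Rn} to $v_\epsilon$ and using \eqref{dominated} and Fatou's lemma, we get
$$\|[u]\|_{L^q(\mu)}\le|c|\,\mu(\overline\Omega)^{\frac1q}+\|v^*\|_{L^q(\mu)}\le|c|\,\mu(\overline\Omega)^{\frac1q}+C'\|v\|_{W^{1,p}(\R^n)}.$$
Now \eqref{maj est} and \eqref{median} give \eqref{mu Omega}.
\end{proof}

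\begin{proof}[Proof of Proposition~\ref{John}]
By Theorem~\ref{main} and Remark~\ref{rem FK}, it suffices to show that the $n$-Faber--Krahn inequality and ball separation imply the John property. We adapt the argument of Buckley and Koskela \cite{BK1995}, who started from \eqref{SP} with $p<n$. Constants in this proof may depend on $\Omega$.

Let $d_0:=\dist(x_0,\partial\Omega)$ and $B_0:=B_{d_0/2}(x_0)$. We first note that
\begin{equation}\label{FK ball}
\|w\|_n^n\le C|\{w\ne0\}|\,\|Dw\|_n^n\quad\text{for all }w\in W^{1,n}(\Omega)\text{ vanishing on }B_0.
\end{equation}
If $|\{w\ne0\}|\le|\Omega|/2$, this is \eqref{FK}. Otherwise let $c$ be a median of $w$. Applying \eqref{FK} to $(w-c)_\pm$ gives $\|w-c\|_n\le C\|Dw\|_n$. Since $|c|\,|B_0|^{1/n}\le\|w-c\|_n$, \eqref{FK ball} follows.

Let $x\in\Omega$, let $\gamma$ be the curve given by the separation property, and let $z\in\gamma$. Put $\rho:=C_0\dist(z,\partial\Omega)$ and $B:=B_\rho(z)$. We claim that $|y-z|\le C\rho$ for all $y\in\gamma[x,z]$. As $\Omega$ is bounded, we may assume that $\rho<d_0/4$ and $|y-z|>4\rho$. Then $|z-x_0|\ge d_0-\rho$, so $\overline B\cap B_0=\emptyset$.

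Let $U$ be the component of $\Omega\setminus\partial B$ containing $y$. It is disjoint from $\overline B$ and, by separation, from $B_0$. Moreover $\partial U\cap\Omega\subset\partial B$. Put $R:=\sup_U|\cdot-z|$, so that $4\rho<R\le\diam\Omega$, and choose $y'\in U$ with $|y'-z|>3R/4$. Lemma~\ref{density}, applied in $B_{R/4}(y')$, shows that
$$|U\setminus B_{R/2}(z)|\ge C^{-1}R^n.$$
The function $w:=\chi_U\log(|\cdot-z|/\rho)$ belongs to $W^{1,n}(\Omega)$, and \eqref{FK ball} gives
$$R^n\Big(\log\frac R{2\rho}\Big)^n\le CR^n\log\frac R\rho.$$
Since $n\ge2$, we get $R\le C\rho$, which proves the claim.

Thus $\diam\gamma[x,z]\le C\dist(z,\partial\Omega)$ for all $z\in\gamma$. This diameter version of the John condition is equivalent to the length version \cite[Theorem 2.16]{NV1991}.
\end{proof}

\appendix

\section{Two examples}

\begin{exa}\label{slab}
Let $\Omega=(0,1)^{n-1}\times(0,\epsilon)$ with $1/\epsilon\in\mathbb N$. Repeated reflection extends $w\in W^{1,p}(\Omega)$ to the unit cube, and multiplies each of $\|w\|_p^p$, $\|Dw\|_p^p$ and $|\{w\ne0\}|$ by $1/\epsilon$. Hence \eqref{FK} holds with $S=C(n,p)\epsilon^{-1/n}$. Also, \eqref{UD} holds with $a_0=C(n)$. Testing \eqref{T} with $u(x)=x_1$ gives $A\ge c(n,p,q)\epsilon^{-1/p}$. So the power $S^{n/p}$ in Theorem~\ref{main} cannot be lowered.
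\end{exa}

\begin{exa}\label{sieve}
We construct a domain on which \eqref{T} holds for all exponents \eqref{exponents} with $p>1$, but not for $p=1$. It consists of rooms attached to a cube through perforated walls, as in the Neumann sieve of homogenization theory.

Let $Q_0:=(0,1)^{n-1}\times(-1,0)$. For $j\ge2$ put
$$\ell_j:=4^{-j},\quad F_j:=(\ell_j,2\ell_j)^{n-1},\quad R_j:=F_j\times(0,\ell_j),\quad R_j':=F_j\times(-\ell_j,0).$$
Divide $F_j$ into congruent cubes $f$ of edge length $h_j:=2^{-j}\ell_j$. Let $W_f\subset f$ be the concentric open cube whose area is $1/j$ times that of $f$, and let $W_j:=\bigcup_fW_f\times\{0\}$. Define
$$\Omega:=Q_0\cup\bigcup_{j\ge2}(R_j\cup W_j).$$

We have $\partial\Omega\subset\partial Q_0\cup\bigcup_j\partial R_j$. A ball of radius $r$ meets at most $C(n)$ of the disjoint cubes $R_j$ with $\ell_j\ge r$, and the remaining cubes have total boundary area at most $C(n)r^{n-1}$. So \eqref{UD} holds. On the other hand $|R_j|^{(n-1)/n}=jP(R_j;\Omega)$, so \eqref{isop} fails. Hence $\Omega$ is not John, and \eqref{T} fails for $p=1$.

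Now let $1<p<n$ and $u\in W^{1,p}(\Omega)$. Let $u^+$ and $u^-$ be the traces of $u$ on $F_j$ from $R_j$ and $R_j'$. They agree on each $W_f$. The trace inequality on the two cubes with face $f$ provides constants $c_f^\pm$ with
$$\int_f|u^\pm-c_f^\pm|\,d\Hn\le CI_f,\qquad I_f:=\int_{f\times(-h_j,h_j)}|Du|\,dx.$$
Integrating over $W_f$ gives $\Hn(f)\,|c_f^+-c_f^-|\le CjI_f$. Summing over $f$ and using H\"older's inequality,
$$\int_{F_j}|u^+-u^-|\,d\Hn\le Cj\,(2^{-j}\ell_j^n)^{1-\frac1p}\|Du\|_{L^p(R_j\cup R_j')}.$$
The factor $j2^{-j(1-1/p)}$ is bounded in $j$. By the trace inequality on $R_j$ and $R_j'$, the averages of $u$ over these two cubes therefore differ by at most $C\ell_j^{1-n/p}\|Du\|_{L^p(R_j\cup R_j')}$. The Sobolev--Poincar\'e inequality on $R_j$ then yields
$$\|u\|_{L^{p^*}(R_j)}\le\|u\|_{L^{p^*}(R_j')}+C\|Du\|_{L^p(R_j\cup R_j')},$$
with $C$ independent of $j$. Normalize $u$ to have mean zero on $Q_0$. Summing the $p^*$-th powers over $j$ and using the Sobolev--Poincar\'e inequality on $Q_0$, we obtain \eqref{SP} on $\Omega$. By Remark~\ref{rem FK}, \eqref{FK} holds for every $p>1$, and Theorem~\ref{main} gives \eqref{T}.
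\end{exa}

\end{document}
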